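# Excitation Order, Not System Order: Sharp Limits of Data-Driven Reduction of Stable Linear Systems under Quantised Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven moment matching is usually justified by a rank condition under which the plant could be identified exactly. We determine what a record is worth without that condition. We consider norm-bounded linear systems of arbitrary order and unknown initial state, whose state matrix has a known spectral set $K$ of positive capacity in the open unit disc. For every bounded integer-valued input, the minimax $H_\infty$ modelling error from a noise-free record is $\exp(-\gamma L+o(L))$. Here $L$ is the order of persistency of excitation and $\gamma$ is the minimum of the Green function of $K$ on the unit circle. Neither the plant order nor the conditioning of the data enters. We also prove two-sided bounds under bounded output noise. For diffusive systems with time constant $\tau$, a fixed number of bounded inputs, accuracy $\delta$ polynomially small in $\tau$ and noise level $\varepsilon\le\delta^4$, the shortest sufficient record has length of order $\sqrt\tau\log(1/\delta)+\tau\log^2(1/\delta)/\log(1/\varepsilon)$. The upper bounds for integer inputs persist under an unmeasured exogenous signal with known dynamics. They yield exact output regulation of non-resonant plants once the error bound is small enough.

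**Index Terms.** Data-driven control, model order reduction, moment matching, output regulation, persistency of excitation.

## I. Introduction

Model reduction is needed when a system is too large to be handled in full. Mao, Williams, Mylvaganam and Scarciotti [1] showed that the Sylvester equations behind moment matching and output regulation can be solved directly from data taken during normal operation. For a plant of order $n$, their input-output reduction formula requires a data matrix of rank $2n+1$. Such data already determine the whole transfer function. Their heat equation example has $n=200$ and uses 803 samples, and a finer spatial grid would call for more.

This leaves a basic question: how accurate a model can a given record produce when the order of the plant is too large for any such rank condition to hold? We answer it for stable plants with a known spectral set and quantised inputs. Some prior information is unavoidable, since a delay longer than the record cannot be observed. We first review the related literature.

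*Model Order Reduction:* Moments are steady-state responses to a signal generator [2], and can be estimated after the transients have decayed [3]. Methods based on the fundamental lemma [4] or on data informativity avoid this wait [1], [5]–[8]. Their guarantees involve the order of the plant or an upper bound on it. Ackermann and Gugercin [6] document the ill-conditioning of the resulting matrices and supply a numerical error indicator. Excitation is quantified by a smallest singular value in [9]. A converse of the fundamental lemma for finite order is given in [10], and an infinite-dimensional version is studied in [11].

*Worst-Case Identification:* Order-independent error bounds are classical for impulse responses with a prescribed decay [12], [13], as is the duality between optimal linear estimators and indistinguishable systems [14]. Polynomial filters adapted to the spectrum go back to Chebyshev acceleration [15]. Marsden and Hazan [16] use them to obtain dimension-free regret bounds for prediction. For well-conditioned inputs, our upper bound combines such filters with the simulated generator experiments of [1], [5], [7]. The main new steps are the removal of all conditioning assumptions and a matching converse for each individual input. Both use integrality, in the spirit of Pólya's argument with Hankel determinants [17] and of lower bounds for integer polynomials on arcs [18].

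*Output Regulation:* Regulators have been designed from data corrupted by an unmeasured exogenous signal in [1], [19], under rank conditions tied to the plant dimension. We retain the device of [1] for removing that signal, and use the classical internal model control structure [20].

**Contributions.** All results concern the class of Assumption 1 below, with bounded inputs and bounded output noise.

- **(I)** A convex programme, which depends only on the input, the spectral set and the noise level, gives a direct estimate of each moment on the unit circle. It needs no rank condition and comes with an error certificate (Theorem 2).
- **(II)** For every integer-valued input of excitation order $L$, the minimax error lies, up to factors $e^{o(L)}$, between the errors of impulse experiments from rest of lengths $L\pm o(L)$ (Theorem 4). Without noise it equals $\exp(-\gamma L+o(L))$ (Corollary 5). This is the main result.
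- **(III)** For diffusive systems with a fixed number of inputs, high accuracy and small noise, we determine the shortest sufficient record up to a constant factor (Theorem 7). Without noise, it scales with the square root of the time constant, up to a logarithmic factor.
- **(IV)** For non-resonant plants and a known exosystem, the error bounds give an exact regulator from a record whose length does not depend on the plant order (Theorem 8).

**Organisation.** Section II introduces the class and the benchmark experiment. Sections III and IV treat reduction and regulation, respectively. Section V concludes.

**Notation.** The unit circle is $\mathbb T$ and the imaginary unit is $\iota$. We write $\|f\|_K$ and $\|f\|_\infty$ for the suprema of $|f|$ on $K$ and on $\mathbb T$. For a row of functions, $\|W\|_\infty:=\max_i\|W_i\|_\infty$. The sum of the moduli of the coefficients of a polynomial or vector is $\|\cdot\|_1$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. For a complex measure $\theta$ on $K$, $\|\theta\|$ is its total variation, and
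$$\hat\theta(z):=\int\frac{d\theta(\lambda)}{z-\lambda},\qquad \mathfrak m_\theta(R):=\max_{|z|=R}|\hat\theta(z)|.$$
By the maximum principle, $\mathfrak m_\theta$ is non-increasing for $R\ge1$. The Chebyshev polynomial of degree $j$ is $\mathsf T_j$.

## II. Preliminaries

### A. Systems and Records

Consider the real system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$
with $m$ inputs, one output and transfer function $W(z)=C(zI-A)^{-1}B$. Several outputs can be treated one at a time.

**Assumption 1.** The set $K\subset\mathbb C$ is known, compact, symmetric about the real axis and of positive logarithmic capacity, and $\rho:=\max_K|\lambda|<1$. The order of (1) is finite but arbitrary. The norms of $C$, of $x(0)$ and of each column $B_i$ are at most one, and
$$\|f(A)\|\le\|f\|_K\quad\text{for every complex polynomial } f.\tag{2}$$

Any set containing a segment has positive capacity. Condition (2) holds for normal $A$ with spectrum in $K$. In particular, sampled symmetric diffusion equations satisfy it with $K=[0,\rho]$. For the upper bounds below, other norm bounds, or a constant factor in (2), are absorbed by rescaling the output.

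Let $g_K$ be the Green function of the unbounded component of $\mathbb C\setminus K$ with pole at infinity. Set
$$\tau:=\frac1{1-\rho},\qquad \gamma:=\min_{\mathbb T}g_K>0.$$

A *record* consists of $u(k)$ and $\bar y(k)$ for $0\le k<T$, where
$$|u_i(k)|\le M,\qquad |\bar y(k)-y(k)|\le\varepsilon,\qquad M\ge1,\quad 0\le\varepsilon\le1.$$
The Hankel matrix $H_L(u)$ has columns $\operatorname{col}(u(t),\dots,u(t+L-1))$ for $0\le t\le T-L$. The input is *persistently exciting of order $L$* if $H_L(u)$ has rank $mL$. The largest such $L$ is its *excitation order*, which is at most $(T+1)/(m+1)$. The input is *quantised* if its entries are integers. Up to scaling, this covers binary signals and uniform digital actuators.

### B. Modal Tuples

A *modal tuple* $\mu=(\mu_0,\dots,\mu_m)$ consists of complex measures on $K$, each of total variation at most one. Its transfer function is $(\hat\mu_1,\dots,\hat\mu_m)$ and its output is
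$$y_\mu(k):=\int\lambda^k d\mu_0+\sum_{i=1}^m\int\chi_i(k,\lambda)\,d\mu_i,\qquad \chi_i(k,\lambda):=\sum_{t<k}u_i(t)\lambda^{k-1-t}.$$
Thus $\chi_i$ is the response of the scalar mode $\lambda$ to $u_i$, and $|\chi_i|\le M\tau$ on $K$.

Every system in Assumption 1 has the same output, and the same transfer function on $|z|>\rho$, as some tuple. To see this, apply the Hahn–Banach and Riesz theorems to $f\mapsto Cf(A)x(0)$ and $f\mapsto Cf(A)B_i$.

To prepare for Section IV, let $S$ be a real matrix with minimal polynomial of degree $q$. Let $\mathcal D_S$ be the space of sequences $d(k)=FS^k\omega_0$, with $F$ and $\omega_0$ complex. A tuple is *consistent* with $\bar y$ if, for some $d\in\mathcal D_S$,
$$|\bar y(k)-y_\mu(k)-d(k)|\le\varepsilon,\qquad 0\le k<T.$$
It is *invisible* if it is consistent with $\bar y=0$. Define
$$r_S(u,\varepsilon):=\sup\{\|\hat\mu_i\|_\infty:\ \mu\text{ invisible},\ 1\le i\le m\}.$$
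When there is no exosystem we put $q=0$ and $\mathcal D_S=\{0\}$, and write $r(u,\varepsilon)$.

### C. The Impulse Benchmark

We use three classical facts.

- **(F1)** The distance from a vector $v$ to a finite-dimensional subspace is attained. It equals the maximum of $|\varphi(v)|$ over the functionals of norm at most one that vanish on the subspace.
- **(F2)** A polynomial $p$ of degree at most $N$ satisfies $|p(z)|\le e^{Ng_K(z)}\|p\|_K$ for $|z|>\rho$. The Fekete polynomials $p_N$ satisfy $(|p_N(z)|/\|p_N\|_K)^{1/N}\to e^{g_K(z)}$ uniformly on $\mathbb T$ [21, Sec. 5.5].
- **(F3)** Siegel's lemma: $\varrho$ homogeneous linear equations in $n>\varrho$ unknowns, with integer coefficients of modulus at most $M$, have a nonzero integer solution with entries of modulus at most $(nM)^{\varrho/(n-\varrho)}$ [22, Sec. D.4].

For $|z|\ge1$ define
$$\beta_N(z,\varepsilon):=\max\Big\{|\hat\theta(z)|:\ \|\theta\|\le1,\ \Big|\int\lambda^kd\theta\Big|\le\varepsilon\ \text{ for }0\le k<N\Big\},$$
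and let $\beta_N(\varepsilon):=\max_{z\in\mathbb T}\beta_N(z,\varepsilon)$. This is the uncertainty left by $N$ noisy samples of an impulse response taken from rest. It is non-increasing in $N$, and $\beta_N(z,\varepsilon)\le\beta_N(\varepsilon)$ for $|z|\ge1$.

**Lemma 1.** *The following hold.*

*(a) $\beta_N(z,\varepsilon)=\min_{\deg f<N}\{\|(z-\lambda)^{-1}-f\|_K+\varepsilon\|f\|_1\}\ge\varepsilon/(1+|z|)$.*

*(b) If $\deg p\le N$, $p(z)=1$ and $z\in\mathbb T$, then*
$$\beta_N(z,\varepsilon)\le \|p\|_K/\operatorname{dist}(z,K)+N\|p\|_1\varepsilon.$$
*For $\varepsilon=0$ this holds for all $|z|\ge1$.*

*(c) $\beta_N(\varepsilon)\ge\frac12e^{-\gamma N}$, and $\beta_N(0)=e^{-\gamma N+o(N)}$.*

*(d) If $\|\theta\|\le1$ and $\alpha>0$, then $\mathfrak m_\theta(1+\alpha)\ge\mathfrak m_\theta(1)\,\big(\mathfrak m_\theta(1)/(2\tau)\big)^{2\tau\alpha}$.*

*Proof.* For (a), apply (F1) in $C(K)\times\mathbb C^N$ with the norm $\|\cdot\|_K+\varepsilon\|\cdot\|_1$, omitting the second factor if $\varepsilon=0$. The subspace consists of the polynomials of degree less than $N$, paired with their coefficient vectors. The lower bound follows by taking for $\theta$ a point mass of size $\varepsilon$.

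For (b), take $f=(1-p)/(z-\lambda)$ in (a).

For (c), let $f$ be optimal in (a) with $\varepsilon=0$ and $z\in\mathbb T$. Then $p=1-(z-\lambda)f$ satisfies $p(z)=1$ and $\|p\|_K\le2\beta_N(z,0)$, so (F2) gives the lower bound. The Fekete polynomials and (b) give the matching upper bound.

For (d), we may assume that $\hat\theta\not\equiv0$ on $\mathbb T$. By the three circles theorem, $\log(\mathfrak m_\theta(R)/(2\tau))$ is convex in $\log R$. It is non-positive at $R=1-1/(2\tau)$, where $\log R\le-1/(2\tau)$. Extrapolating through $R=1$ and using $\log(1+\alpha)\le\alpha$ gives the claim. ∎

## III. Model Order Reduction

### A. Problem Formulation

In this section there is no exosystem, except where $r_S$ is mentioned. The *minimax error* of the input $u$ is
$$\mathcal E(u,\varepsilon):=\inf_{\widehat W}\ \sup\ \|W-\widehat W(\bar y)\|_\infty .$$
The infimum is over all maps from records to functions on $\mathbb T$. The supremum is over all systems in Assumption 1 and all admissible noise. Thus $\mathcal E$ limits every method, direct or indirect, and every model order.

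### B. A Direct Solution without Rank Conditions

Fix $z\in\mathbb T$ and an input channel $i$. The Sylvester equation $A\Pi-\Pi z=-B_i$ has the solution $\Pi=(zI-A)^{-1}B_i$, and the associated moment is $C\Pi=W_i(z)$.

As in [1], we seek $\Pi$ as a linear combination of state samples. We choose the weights so that they work simultaneously for all scalar modes in $K$. For $G\in\mathbb C^T$ let
$$\mathcal J(G):=\Big\|\sum_kG_k\lambda^k\Big\|_K+\sum_{l=1}^m\Big\|\sum_kG_k\chi_l(k,\lambda)-\frac{\delta_{il}}{z-\lambda}\Big\|_K+\varepsilon\|G\|_1,\tag{3}$$
where $\delta_{il}$ is the Kronecker symbol. This convex function involves neither the plant nor its output.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) For every $G$, both $\|\sum_kG_kx(k)-\Pi\|$ and $|\sum_kG_k\bar y(k)-W_i(z)|$ are at most $\mathcal J(G)$.*

*(ii) $\min_G\mathcal J(G)=\max\{|\hat\mu_i(z)|:\mu\text{ invisible}\}$.*

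*(iii) $r(u,\varepsilon)/(2m+2)\le\mathcal E(u,\varepsilon)\le r(u,\varepsilon)$.*

*(iv) Some consistent tuple has a real rational stable transfer function. The transfer function $\widehat W$ of any consistent tuple satisfies $\|W-\widehat W\|_\infty\le2r(u,\varepsilon)$.*

*Proof.* We have $x(k)=A^kx(0)+\sum_l\chi_l(k,A)B_l$. Inequality (2) extends to $(z-\lambda)^{-1}$ through its power series. This gives (i).

For (ii), apply (F1) in $C(K)^{m+1}\times\mathbb C^T$ with the norm appearing in (3). A functional of norm at most one is a tuple $\mu$ together with a sequence $n$ such that $|n(k)|\le\varepsilon$. It vanishes on the subspace parametrised by $G$ exactly when $y_\mu+n=0$.

The upper bound in (iii) follows from (i) and (ii). For the lower bound, take an invisible $\mu$, an index $i$ and $z\in\mathbb T$. By Carathéodory's theorem, each measure can be replaced by a finitely supported one of total variation at most one, preserving its first $T$ power moments and its transform at $z$.

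Write $\mu=\mu'+\iota\mu''$, with $\mu'$ and $\mu''$ symmetric under complex conjugation. Both are tuples, and their outputs are the real and imaginary parts of $y_\mu$. Hence both are invisible, and the $i$-th transform of one of them has modulus at least $|\hat\mu_i(z)|/2$ at $z$. Divide that tuple by $m+1$ and call the result $\tilde\mu$.

Put $\vartheta=\sum_l|\tilde\mu_l|$, so that $\vartheta(K)\le1$. On the real Hilbert space $\{f\in L^2(\vartheta):f(\bar\lambda)=\overline{f(\lambda)}\}$, let $A$ be multiplication by $\lambda$, and set
$$Cf=\int f\,d\vartheta,\qquad x(0)=\frac{d\tilde\mu_0}{d\vartheta},\qquad B_l=\frac{d\tilde\mu_l}{d\vartheta}.$$
This finite-order system satisfies Assumption 1, and so does the system with $C$ replaced by $-C$. Both can produce $\bar y=0$. Every estimator therefore has error at least $|\hat\mu_i(z)|/(2m+2)$ on one of them.

For (iv), the tuple of the true system is consistent. The same reduction of the support, followed by symmetrisation, gives the first claim. Half the difference of two consistent tuples is invisible, which gives the second. ∎

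**Remark 1.** Finding a consistent tuple is a convex feasibility problem. Let $d_\nu(W)$ be the distance from $W$ to the stable models of order at most $\nu$. A best such approximation of the model in (iv) is within $d_\nu(W)+4r$ of $W$. Hence $r$ bounds the additional error caused by reducing from data, for all $\nu$ at once.

### C. Reduction under Quantised Inputs

We now evaluate $r$. Persistency of excitation allows a signal generator experiment to be simulated from the record, but possibly with very large weights. The next lemma shows that a few poorly excited directions do little harm. Among sufficiently many interpolation points, at least one is unaffected by them.

**Lemma 3.** *Let $H$ consist of $N$ columns of $H_L(u)$, where $u$ need not be quantised. Let $j\ge0$ be such that $\sigma:=\sigma_{mL-j}(H)>0$ and $J:=j+q\le L-2$. Let $z_0,\dots,z_J$ satisfy $1\le|z_l|\le R\le2$ and have mutual distances at least $h\in(0,1]$. Then, for every invisible $\mu$ and every $i$, one of these points, denoted $z_*$, satisfies*
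$$|\hat\mu_i(z_*)|\le\kappa\,\beta_{L-J-1}(z_*,\varepsilon),$$
*where*
$$\kappa:=12mM\tau(J+1)\Big(\frac3h\Big)^J\Big(1+\frac{R^L\sqrt{NL}}{\sigma}\Big).$$

*Proof.* Let $e_i$ be the $i$-th unit vector of $\mathbb R^m$. For $c\in\mathbb C^{J+1}$, consider the input
$$v(k)=e_i\sum_lc_lz_l^k,\qquad 0\le k<L,$$
stacked as a vector in $\mathbb C^{mL}$. Let $w=H^\dagger v$, with $H^\dagger$ the pseudoinverse and $w$ indexed by the starting times $t$ of the columns of $H$.

We require $v$ to lie in the span of the first $mL-j$ left singular vectors of $H$, and we require $\sum_tw_tS^t=0$. These are at most $j+q=J$ linear conditions on $c$, so they have a nonzero solution. Scale it so that $|c_l|\le1$ for all $l$ and one entry equals $1$. Let $z_*$ be the corresponding point. Then
$$Hw=v,\qquad \|w\|_1\le\Gamma:=(J+1)R^L\sqrt{NL}/\sigma .$$

Put $n(k):=\sum_tw_ty_\mu(t+k)$ for $0\le k<L$. The constraint involving $S$ removes every $d\in\mathcal D_S$ from this sum. Since $\mu$ is invisible, $|n(k)|\le\Gamma\varepsilon$.

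The state of the tuple at time $t$ is the measure $\xi_t:=\lambda^t\mu_0+\sum_{l=1}^m\chi_l(t,\lambda)\mu_l$, with $\|\xi_t\|\le2mM\tau$. By linearity, $n$ is the response to $v$ from the initial state $\sum_tw_t\xi_t$. Summing geometric series gives
$$n(k)=\sum_{l=0}^Jc_l\hat\mu_i(z_l)z_l^k+\int\lambda^kd\zeta,\qquad \zeta:=\sum_tw_t\xi_t-\sum_{l=0}^J\frac{c_l\,\mu_i}{z_l-\lambda}.$$
Moreover, $\|\zeta\|\le Z:=2mM\tau(\Gamma+J+1)$.

Let $p(\lambda)=\sum_sp_s\lambda^s$ be the Lagrange polynomial of degree $J$ which equals $1$ at $z_*$ and $0$ at the other points. Then $\|p\|_1\le\Lambda:=(3/h)^J$. For $0\le k<L-J$,
$$n'(k):=\sum_sp_sn(k+s)=\hat\mu_i(z_*)z_*^k+\int\lambda^kp\,d\zeta,\qquad |n'(k)|\le\Lambda Z\varepsilon .$$

Now let $\theta:=(z_*-\lambda)p(\lambda)\zeta$. Then $\|\theta\|\le3\Lambda Z$, and
$$\Big|\int\lambda^kd\theta\Big|=|z_*n'(k)-n'(k+1)|\le3\Lambda Z\varepsilon,\qquad 0\le k<L-J-1 .$$
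Hence $|\hat\theta(z_*)|\le3\Lambda Z\beta_{L-J-1}(z_*,\varepsilon)$. Finally, $\hat\theta(z_*)=n'(0)-\hat\mu_i(z_*)$, and $\varepsilon\le3\beta_{L-J-1}(z_*,\varepsilon)$ by Lemma 1(a). The claim follows because $\kappa=6\Lambda Z$. ∎

We can now prove the main result.

**Theorem 4.** *Suppose that Assumption 1 holds. There are constants $C$ and $L_0$, depending only on $K$, $m$ and $M$, such that the following hold for every $T$, every quantised input bounded by $M$, every $\varepsilon\in[0,1]$ and every $L\ge L_0$. Put $\ell:=\lceil L^{2/3}\rceil$.*

*(i) If $u$ is persistently exciting of order $L$, then*
$$\mathcal E(u,\varepsilon)\le r(u,\varepsilon)\le L^{C\sqrt L}\,\beta_{L-\ell}(\varepsilon).$$
*The same bound holds for $r_S(u,\varepsilon)$, with $C$ and $L_0$ depending also on $q$.*

*(ii) If $u$ is not persistently exciting of order $L+1$, then*
$$\mathcal E(u,\varepsilon)\ge L^{-C\ell}\,\beta_{L+\ell}(\varepsilon).$$

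*Proof.* Throughout, $C$ denotes constants with the stated dependence.

*(i)* Let $H$ consist of $mL$ independent columns of $H_L(u)$. Its determinant is a nonzero integer, and $\sigma_1(H)\le mLM$. With $j=\lceil\sqrt L\rceil$,
$$1\le|\det H|\le(mLM)^{mL}\,\sigma_{mL-j}(H)^{j+1}.$$
Therefore
$$\sigma_{mL-j}(H)\ge(mLM)^{-m\sqrt L}.\tag{4}$$

Fix an invisible $\mu$ and an index $i$. Write $\mathfrak m=\mathfrak m_{\mu_i}$ and $J=j+q$. For $0\le l\le J$, let $z_l$ maximise $|\hat\mu_i|$ on the circle $|z|=1+l/(JL)$. Lemma 3 applies with $R=1+1/L$ and $h=1/(JL)$, and (4) gives $\kappa\le L^{C\sqrt L}$. Since $J+1\le\ell$ for large $L$,
$$\mathfrak m(1+1/L)\le\mathfrak m(|z_*|)=|\hat\mu_i(z_*)|\le L^{C\sqrt L}\beta_{L-\ell}(\varepsilon).$$

If $\mathfrak m(1)\le\frac12e^{-\gamma L}$, then $\mathfrak m(1)\le\beta_{L-\ell}(\varepsilon)$ by Lemma 1(c). Otherwise Lemma 1(d), with $\alpha=1/L$, gives $\mathfrak m(1)\le C\,\mathfrak m(1+1/L)$. This proves (i).

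*(ii)* Put $N=L+\ell$. We construct an invisible tuple in three steps.

*Step 1: a small integer annihilator.* Identify row vectors of length $mN$ with row polynomials $Q(\lambda)=\sum_{s<N}Q_s\lambda^s$. Since $H_{L+1}(u)$ does not have full row rank, a nonzero $Q^0$ of degree at most $L$ annihilates it. The $\ell$ independent polynomials $Q^0,\lambda Q^0,\dots,\lambda^{\ell-1}Q^0$ then annihilate $H_N(u)$. Hence $H_N(u)$ has rank at most $mN-\ell$.

Apply (F3) to a basis chosen among its columns. This gives a nonzero integer row polynomial $Q$ of degree less than $N$ such that
$$\sum_sQ_su(t+s)=0\quad(0\le t\le T-N),\qquad \eta:=\log\|Q\|_1\le CL^{1/3}\log L.\tag{5}$$

*Step 2: an invisible tuple.* Let $U(\lambda)=\sum_{t<T}u(t)\lambda^{-t-1}$, and let $P$ be the polynomial part of $QU$. By (5), $QU-P$ contains only powers $\lambda^s$ with $s\le N-T-2$. For $0\le k<T$, consider the polynomial
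$$F_k(\lambda):=Q(\lambda)\sum_{t<k}u(t)\lambda^{k-1-t}-\lambda^kP(\lambda).$$
It can be rewritten as
$$F_k=\lambda^k(QU-P)-Q\sum_{k\le t<T}u(t)\lambda^{k-1-t},$$
so its degree is less than $N$. Each of its coefficients has modulus at most $2Me^\eta$. Therefore $\|F_k\|_1$, $\|P\|_1$ and $\|Q\|_1$ are all at most $D:=2NMe^\eta$.

Let $\theta$ attain $\beta_N(\varepsilon)$, and denote the entries of the row $Q$ by $Q^{(1)},\dots,Q^{(m)}$. Set
$$\mu_0=-P\theta/D,\qquad \mu_i=Q^{(i)}\theta/D.$$
Then $y_\mu(k)=D^{-1}\int F_k\,d\theta$ has modulus at most $\varepsilon$. Thus $\mu$ is invisible.

Choose $i$ with $Q^{(i)}\ne0$. For $z\in\mathbb T$,
$$D\hat\mu_i(z)=Q^{(i)}(z)\hat\theta(z)-\int\frac{Q^{(i)}(z)-Q^{(i)}(\lambda)}{z-\lambda}\,d\theta,$$
and the integral has modulus at most $Ne^\eta\varepsilon$. A point mass of size $\varepsilon/(M\tau)$ in one input channel is also invisible, so $\varepsilon\le M\tau\,r(u,\varepsilon)$. Consequently,
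$$\|Q^{(i)}\hat\theta\|_\infty\le(1+\tau)D\,r(u,\varepsilon).\tag{6}$$

*Step 3: the annihilator cannot conceal $\hat\theta$.* Write $Q^{(i)}(z)=c\prod_s(z-a_s)$ and define
$$\Phi(z):=c\prod_{|a_s|\le1}(1-a_s/z)\prod_{|a_s|>1}(\bar a_s-1/z).$$
This function is analytic and has no zeros in $|z|>1$, including at infinity. On $\mathbb T$ it satisfies $|\Phi|=|Q^{(i)}|\le e^\eta$. Since $c$ is a nonzero integer, $|\Phi(\infty)|\ge1$.

Harnack's inequality for the non-negative harmonic function $\eta-\log|\Phi|$ gives $|\Phi|\ge e^{-3\eta/\alpha}$ on $|z|=1+\alpha$, for $0<\alpha\le1$. The maximum principle and Lemma 1(c),(d) now yield
$$\|Q^{(i)}\hat\theta\|_\infty=\|\Phi\hat\theta\|_\infty\ge e^{-3\eta/\alpha}\,\mathfrak m_\theta(1+\alpha)\ge e^{-3\eta/\alpha-CN\alpha}\,\beta_N(\varepsilon).$$
Take $\alpha=L^{-1/3}$, and combine this with (5), (6) and Theorem 2(iii). ∎

**Corollary 5.** *Suppose that Assumption 1 holds, and fix $K$, $m$ and $M$. Uniformly over all quantised inputs bounded by $M$ of excitation order $L$, and over all record lengths,*
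$$\mathcal E(u,0)=\exp(-\gamma L+o(L))\qquad(L\to\infty).$$
*The smallest value of $\mathcal E(u,0)$ over such inputs of length $T$ is $\exp(-\gamma T/(m+1)+o(T))$. Independent uniform entries in $\{0,1\}$ attain this rate with probability tending to one.*

*Proof.* The first claim follows from Theorem 4 and Lemma 1(c). Since the excitation order is at most $(T+1)/(m+1)$, Theorem 4(ii) gives the lower bound in the second claim.

For the random input, fix a nonzero row vector over $\mathbb F_2$. Its products with the $T-L+1$ columns of $H_L(u)$ are linearly independent forms in the input bits, because their last variables are distinct. By a union bound, $H_L(u)$ fails to have full row rank modulo $2$ with probability at most $2^{(m+1)L-T-1}$. Full rank modulo $2$ implies full rank over $\mathbb R$. Take $L=\lfloor(T-\sqrt T)/(m+1)\rfloor$. ∎

**Remark 2.** The corollary does not follow from a bound in terms of the smallest singular value. Take $m=1$, $T=2L-1$, $u(L-1)=1$, $u(L)=-2$ and all other samples zero. The excitation order is $L$, but $\sigma_L(H_L(u))\le2^{1-L}$. Dividing by this value destroys the rate whenever $\gamma<\log2$. On the other hand, quantisation cannot simply be dropped, since arbitrarily small inputs can be persistently exciting.

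**Remark 3.** Theorem 4 is valid at every noise level, but it is informative only when $\log(1/\varepsilon)$ dominates the logarithms of its subexponential factors. At a fixed noise level, the following bounds are more useful. They hold for all real inputs bounded by $M$, the second one provided that $L\ge2$ and $H_L(u)$ has full row rank:
$$\frac{\beta_T(\varepsilon)}{(2m+2)MT}\le\mathcal E(u,\varepsilon)\le12mM\tau\Big(1+\frac{\sqrt{(T-L+1)L}}{\sigma_{mL}(H_L(u))}\Big)\beta_{L-1}(\varepsilon).\tag{7}$$
The upper bound is Lemma 3 with $J=0$ and $R=1$. For the lower bound, let $\theta$ attain $\beta_T(\varepsilon)$. The tuple whose only nonzero entry is $\mu_1=\theta/(MT)$ is invisible.

### D. Diffusive Systems under Noise

Let $K=[0,1-1/\tau]$ with $\tau\ge2$. The level curves of $g_K$ are the ellipses $|z|+|z-\rho|=\rho\cosh g_K(z)$. It follows that
$$\gamma=g_K(1)=2\operatorname{artanh}(\tau^{-1/2}),\qquad 2/\sqrt\tau\le\gamma\le2.5/\sqrt\tau.$$
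For the disc of the same radius, $\gamma=\log(1/\rho)$, which is also the decay rate of the slowest transient. When $\tau=100$, the two exponents are approximately $0.2$ and $0.01$.

We now obtain bounds that are uniform in $\tau$. Put $b:=\log(1/\varepsilon)$, with $b=\infty$ if $\varepsilon=0$.

**Lemma 6.** *Let $b\ge1$. Then*
$$\beta_N(\varepsilon)\ge\exp\big(-6\sqrt{N\min(N,b)/\tau}\big).\tag{8}$$
*For positive integers $j$ and $s\le\tau$ with $js\le N$,*
$$\beta_N(\varepsilon)\le2\tau e^{-j\sqrt{2s/\tau}}+js\,10^j\varepsilon.\tag{9}$$

*Proof.* For (8), put $\beta=\beta_N(1,\varepsilon)$ and $\alpha=\log(1/\beta)$. We may assume that $\beta<1$. A point mass at $0$ shows that $\alpha\le b$. Let $f$ be optimal in Lemma 1(a) and set $p=1-(1-\lambda)f$. Then
$$p(1)=1,\qquad \|p\|_K\le\beta,\qquad \|p\|_1\le3e^b.$$

By (F2), $\alpha\le2.5N/\sqrt\tau$, which proves (8) if $b\ge N/2$. If $b\le N/\tau$, then (8) follows from $\alpha\le b$.

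In the remaining case, $h:=b/N$ lies between $1/\tau$ and $1/2$. The interval $I=[\rho-h,\rho]$ is contained in $K$, and its Green function satisfies
$$\omega:=\tfrac12g_I(1)=\tfrac12\operatorname{arccosh}\big(1+2/(h\tau)\big)\le(h\tau)^{-1/2}<1.$$
On the ellipse $g_I=2$ we have $|\lambda|\le1+2h$, so $\log|p|\le\log3+b+2Nh\le5b$ there. On $I$ we have $\log|p|\le-\alpha$. The maximum principle between $I$ and this ellipse gives $0\le-(1-\omega)\alpha+5b\omega$. Hence
$$\alpha\le\omega(\alpha+5b)\le6b\omega\le6\sqrt{Nb/\tau}.$$

For (9), fix $z\in\mathbb T$ and apply Lemma 1(b), with degree $js$, to
$$p(\lambda)=\mathsf T_j\big((\lambda/\rho)^s\big)\big/\mathsf T_j\big((z/\rho)^s\big).$$
Put $R=\rho^{-s}$, so that $e^{s/\tau}\le R\le4$. The zeros of $\mathsf T_j$ are symmetric and lie in $[-1,1]$, so $|\mathsf T_j(w)|\ge\mathsf T_j(|w|)$ for $|w|\ge1$. Since $\cosh x\le e^{x^2/2}$, the denominator has modulus at least $\mathsf T_j(R)\ge\max\{1,\frac12e^{j\sqrt{2s/\tau}}\}$. The numerator is bounded by one on $K$, and the sum of the moduli of its coefficients is $|\mathsf T_j(\iota R)|\le10^j$. ∎

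**Theorem 7.** *Suppose that Assumption 1 holds with $K=[0,1-1/\tau]$ and $\tau\ge2$. There is an absolute constant $C_0$ such that (i) and (ii) hold whenever $0<\delta\le(mM\tau)^{-C_0}$ and $0\le\varepsilon\le\delta^4$, with*
$$T_*:=\sqrt\tau\,\log(1/\delta)+\tau\,\frac{\log^2(1/\delta)}{\log(1/\varepsilon)}.$$

*(i) Every real input bounded by $M$ with $\mathcal E(u,\varepsilon)\le\delta$ has length $T\ge T_*/156$.*

*(ii) Let $L=\lceil421T_*\rceil$. Every real input bounded by $M$ with $T\ge L$ and*
$$H_L(u)H_L(u)^\top\succeq(T-L+1)\delta^2I$$
*satisfies $\mathcal E(u,\varepsilon)\le\delta$. Such inputs exist with $T=(m+1)L-1$.*

*(iii) There is $L_0$, depending only on $m$, $M$ and $q$, such that every quantised input bounded by $M$ that is persistently exciting of order $L\ge L_0$ satisfies*
$$\mathcal E(u,0)\le r(u,0)\le r_S(u,0)\le8\tau\exp\big(-L/(5\sqrt\tau)\big).$$

*Proof.* Put $a=\log(1/\delta)$ and note that $T_*\le2a\tau$. For $C_0$ large enough, each of the finitely many expressions below that are polynomially bounded in $m$, $M$, $\tau$ and $a$ is at most $\delta^{-1/2}$.

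*(i)* We may assume that $T\le T_*$. Then (7) gives $\beta_T(\varepsilon)\le(2m+2)MT\delta\le\delta^{1/2}$. By (8),
$$a/2\le6\sqrt{T\min(T,b)/\tau}.$$
Thus $a\sqrt\tau\le12T$ and $a^2\tau/b\le144T$. Adding these inequalities proves (i).

*(ii)* The factor multiplying $\beta_{L-1}(\varepsilon)$ in (7) is at most $\delta^{-2}$. It therefore suffices to find $N\le420T_*$ with $\beta_N(\varepsilon)\le\delta^3$.

If $b<100a$, take $N=\lceil4a\tau\rceil$, which is at most $420T_*$. Lemma 1(b) with $p=(\lambda/z)^N$ gives $\beta_N(\varepsilon)\le(\tau+N)\delta^4\le\delta^3$.

If $b\ge100a$, take
$$s=\max\{1,\lceil(60a/b)^2\tau\rceil\},\qquad j=\lceil6a\sqrt{\tau/s}\,\rceil,\qquad N=js.$$
Then $s\le\tau$, $j\le b/10+1\le b/5$, and $N\le7a\sqrt{\tau s}\le420T_*$. By (9), $\beta_N(\varepsilon)\le2\tau\delta^8+N\varepsilon^{1/2}\le\delta^3$.

For the existence claim, apply a unit pulse to channel $i$ at time $iL-1$, for $1\le i\le m$. Then $H_L(u)$ is a permutation matrix, and $mL\delta^2\le1$.

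*(iii)* Take $H$ and $j$ as in (4), and put $J=j+q$. Fix an invisible $\mu$ and an index $i$. For $0\le l\le J$, let $z_l$ maximise $|\hat\mu_i|$ on $|z|=2-l/(10J)$. Lemma 3 applies with $\kappa\le\tau2^LL^{C\sqrt L}$, where $C$ depends only on $m$, $M$ and $q$.

Since $K\subset[0,1]$, Lemma 1(b) with $p=\mathsf T_N(2\lambda-1)/\mathsf T_N(2z-1)$ gives $\beta_N(z,0)\le3\cdot5^{-N}$ for $|z|\ge1.9$. Taking $N=L-J-1$, we obtain for $L\ge L_0$ that
$$|\hat\mu_i(z)|\le\tau2^{-L}\qquad(|z|\ge2).$$

The ellipse $g_K=t$ is at distance at least $(\cosh t-1)/4$ from $K$. Hence $|\hat\mu_i|\le8\tau$ on $g_K=\gamma/2$, while the ellipse $g_K=3$ lies in $|z|\ge2$. On $\mathbb T$ we have $\gamma\le g_K<3$. The maximum principle between the two ellipses gives, for $z\in\mathbb T$,
$$\log\frac{|\hat\mu_i(z)|}{8\tau}\le-L\log2\;\frac{g_K(z)-\gamma/2}{3-\gamma/2}\le-\frac{L\gamma\log2}{6}\le-\frac{L}{5\sqrt\tau}.\qquad∎$$

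**Remark 4.** Waiting for the slowest transient to fall below $\delta$ takes about $\tau\log(1/\delta)$ samples. When $m$ is fixed, Theorem 7 shows that the largest possible saving is a factor of order
$$\min\Big\{\sqrt\tau,\ \frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big\}.$$
Each additional digit of sensor accuracy shortens the record until the square-root limit is reached.

## IV. Output Regulation

### A. Problem Formulation

Consider
$$\omega(k+1)=S\omega(k),\qquad x(k+1)=Ax(k)+Bu(k)+E\omega(k),\qquad e(k)=Cx(k)+F\omega(k),$$
with $e(k)\in\mathbb R^p$. The matrix $S$ is known and has no eigenvalues in the open unit disc. The record contains $u$ and a measurement of $e$ with entrywise error at most $\varepsilon$. The signal $\omega$ is not measured. We seek an error feedback that makes the loop exponentially stable when $\omega\equiv0$, and that gives $e(k)\to0$ from all initial conditions.

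Let $\Pi_E$ solve $\Pi_ES=A\Pi_E+E$.

**Assumption 2.** For each row of $C$, system (1) with that row and the initial state $x(0)-\Pi_E\omega(0)$ satisfies Assumption 1.

Each component of $e$ is then the output of a modal tuple plus an element of $\mathcal D_S$, on which no bound is needed.

The argument for Theorem 2(iv), applied to each row, gives a real rational, strictly proper, stable model $\widehat W$ from consistent tuples. Every such model satisfies
$$\|W-\widehat W\|_{H_\infty}\le\delta\qquad\text{for any }\delta\ge2\sqrt{pm}\,r_S(u,\varepsilon),\tag{10}$$
where the norm is the supremum of the largest singular value on $\mathbb T$. Theorems 4(i) and 7(iii) provide such bounds $\delta$.

### B. Exact Regulation from a Short Record

Call a real rational, proper, stable $m\times p$ matrix $Q$ *admissible for* $\widehat W$ if $I-\widehat WQ$ vanishes at each root of the minimal polynomial of $S$, to at least the multiplicity of that root. This is an affine condition on $Q$.

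**Theorem 8.** *Suppose that Assumption 2 holds, and let $\widehat W$ and $\delta$ be as in (10).*

*(i) If $Q$ is admissible for $\widehat W$ and $\delta\|Q\|_{H_\infty}<1$, then the regulator $u=-Q(e-\widehat Wu)$, implemented with stable realisations of $Q$ and $\widehat W$, solves the problem.*

*(ii) Suppose that $W(\lambda)$ has full row rank at each eigenvalue of $S$. Then some $Q_0$ is admissible for $W$. If $\delta\|Q_0\|_{H_\infty}<1/2$, a matrix $Q$ as in (i) exists.*

*(iii) In addition to the rank hypothesis of (ii), let $K=[0,1-1/\tau]$ with $\tau\ge2$, and let $\varepsilon=0$. Then a matrix $Q$ as in (i) exists for every quantised input bounded by $M$ that is persistently exciting of order*
$$L>\max\Big\{L_0,\ 5\sqrt\tau\,\log\big(32\sqrt{pm}\,\tau\|Q_0\|_{H_\infty}\big)\Big\},$$
*where $L_0$ is as in Theorem 7(iii) and $\delta=16\sqrt{pm}\,\tau e^{-L/(5\sqrt\tau)}$.*

*Proof.* Put $\Delta=W-\widehat W$ and $v=e-\widehat Wu$. The closed loop is the feedback interconnection of stable realisations of $\Delta$ and $Q$. It is well posed because $\Delta$ is strictly proper, and exponentially stable by the small gain theorem.

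Consequently, each component of $v$ is an element of $\mathcal D_S$ plus an exponentially decaying term. Up to a decaying term, $e=(I-\widehat WQ)v$. Admissibility makes the steady-state response of this stable filter to $\mathcal D_S$ zero. This proves (i).

For (ii), $W$ has an analytic right inverse near each eigenvalue of $S$, and these inverses can be chosen compatibly with complex conjugation. Hermite interpolation by a real polynomial matrix in $1/z$ gives $Q_0$. Let $Q=Q_0(I-\Delta Q_0)^{-1}$. This matrix is stable, and
$$I-\widehat WQ=(I-WQ_0)(I-\Delta Q_0)^{-1},\qquad \delta\|Q\|_{H_\infty}\le\frac{\delta\|Q_0\|_{H_\infty}}{1-\delta\|Q_0\|_{H_\infty}}<1.$$

Statement (iii) follows from (ii) and Theorem 7(iii). ∎

**Remark 5.** The matrix $Q_0$ is used only in the analysis. The design consists of finding consistent tuples and then minimising $\|Q\|_{H_\infty}$ over the matrices admissible for $\widehat W$. Both problems are convex, and the test in (i) involves only known quantities. The resulting regulation is exact, although the model is not.

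## V. Conclusion

For stable systems with a known spectral set, the order of persistency of excitation has a quantitative meaning that does not involve the order of the plant. For quantised inputs and noise-free data, it determines the exponent of the best achievable modelling error, with a constant given by a Green function. For diffusive plants and sufficiently accurate sensors, reduced models can be obtained from records much shorter than the settling time. In the noise-free, non-resonant case, the same is true of exact regulators.

Several cases remain open. Our results do not cover unstable plants, for which the exact formulas of [1] remain applicable. We have treated bounded output noise only, and the subexponential factors in Theorem 4 are not claimed to be optimal. The proofs also rely on superposition, so nonlinear invariance equations will require different arguments.
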